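# Learning Mixtures of Ising Models from Two Views via Local Identities and Conditional Covers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We learn mixtures of $k$ bounded-degree Ising models on $n$ spins in time polynomial in $n$, $k$ and the inverse accuracy, provided that observations arrive in pairs drawn from the same hidden component. The graphs are unknown and may differ between components. Throughout the tree uniqueness regime, the learner returns a sampler that is close to the target in total variation, with no separation, rank or minimum-weight assumption. At every temperature, it recovers all parameters and weights when the weights are at least $\varepsilon$ and the parameter vectors are separated by order $\sqrt{\log(nk/\varepsilon)}$. With unpaired observations, a superpolynomial statistical query lower bound already holds for separated mixtures without edges.

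Pairs reveal the vector of component expectations of any bounded function, up to a common rotation. We use such vectors to learn linear identities satisfied by the component densities, and solve those identities along trajectories of a reference Markov chain. When the equations have no small solution, their dual certificates define a function that reveals a new identity. A determinant bound limits the number of identities needed. Applying this procedure on sparse random sets of spins refines a cover of the components at any temperature.

## Contents

1. Introduction and main results
2. Three components of the learner
3. Conditional models on a random set of sites
4. Local identities from two views
5. Solving the identities along a reference chain
6. Refining a cover at any temperature
7. A sampler in the uniqueness regime
8. The second view and the limits of the guarantees

## 1 Introduction and main results

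One Ising model of bounded degree can be learned in polynomial time at every temperature [Bre15, KM17]. The algorithms exploit the fact that a few neighbours determine the conditional law of each spin. Mixing destroys this property, because every spin carries information about the hidden component. Even without edges, the known learners for $k$ components have an exponent that grows with $k$.

Zheng, Xie and He [ZXH26] obtained an exponent independent of $k$ for Gaussian location mixtures. They split each observation into two views that are independent given the component. Their subsequent steps rely on Hermite expansions and on closure under added noise. This raises the question of whether two views make mixtures tractable for a family that has neither property, nor even a tractable likelihood. We show that they do for Ising models.

Let $\Omega=\{\pm1\}^n$. For a symmetric matrix $J$ with zero diagonal and a vector $h$, write $\theta=(J,h)$ and

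$$p_\theta(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v+\sum_v h_vx_v\Big).$$

Put $d_v(\theta)=h_v^2+\sum_uJ_{uv}^2$ and $|\theta|^2=\sum_vd_v(\theta)$. Fix $\Delta\ge1$ and $\beta,b>0$. Let $\Theta$ consist of the parameters with at most $\Delta$ nonzero entries in each row of $J$, with $|J_{uv}|\le\beta$, and with $|h_v|\le b$. For unknown $\theta_1,\dots,\theta_k\in\Theta$ and weights $w_i\ge0$ summing to one, we observe independent pairs with law

$$P^{(2)}(x,y)=\sum_{i=1}^k w_i\,p_i(x)p_i(y),\qquad p_i=p_{\theta_i}.\tag{1}$$

Each view has law $P=\sum_iw_ip_i$. The label $i$ is never observed.

**Theorem 1.1 (Distribution learning).** *Suppose $(\Delta-1)\tanh\beta<1$. There is $C=C(\Delta,\beta,b)$ such that, for $0<\varepsilon<1/4$, an algorithm using $(nk/\varepsilon)^C$ pairs and operations returns a sampling program with $(nk/\varepsilon)^C$ operations per output. With probability at least $1-\varepsilon$ over training, its output law is within $\varepsilon$ of $P^{(2)}$ in total variation. In particular, it learns $P$.*

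**Theorem 1.2 (Recovery at every temperature).** *For all $\Delta,\beta,b$ there is $C$ with the following property. Suppose $0<\varepsilon<1/4$, every $w_i\ge\varepsilon$, and*

$$|\theta_i-\theta_j|\ge C\sqrt{\log(nk/\varepsilon)}\qquad(i\ne j).$$

*An algorithm using $(nk/\varepsilon)^C$ pairs and operations returns every $\theta_i$ and $w_i$ within $\varepsilon$, up to permutation, with probability at least $1-\varepsilon$.*

We count real arithmetic, comparisons, square roots, exponentials, logarithms and uniform random draws. Couplings may have either sign. No bound is imposed on the degree of the union of the $k$ graphs.

**Relation to prior work.** For Gaussian location mixtures, implicit moment tensors were introduced by Liu and Li [LL22] and developed by Diakonikolas and Kane [DK25]. Polynomial distribution learning with unrestricted means is proved in [ZXH26] and by Do and Dao [DD26]. From [ZXH26] we take the use of two views and the plan of alternating local reconstruction with posterior refinement of a cover. Here the second view is supplied with the data. Proposition 8.1 gives evidence that it cannot be manufactured efficiently.

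For product mixtures from single samples, the algorithms of [FOS08] and [CM19] have dimension exponents $O(k^3)$ and $O(k^2)$. Anandkumar, Hsu, Huang and Kakade [AHHK12] learn mixtures of graphical models under rank conditions and a sparse-separator condition on the union graph. Sood and Shah [SS26] study estimation in mixtures of exponential families. Grouped observations have mainly been studied for identifiability and consistency: groups of size $2k-1$ identify an arbitrary mixture [VS19], and pairs suffice under further assumptions [RVS20]. Theorem 1.1 does not require identifiability. We know of no published learner for general mixtures in $\Theta$ whose exponent is independent of $k$.

Several ingredients have precedents. Conditioning on most spins to obtain a weakly dependent model is used in [DDDK21]. Our determinant argument is of the kind used for barycentric spanners [AK04], which also appear in learning low-rank sequence models [LM25]. Linear constraints on local probabilities underlie Moitra's counting method [Moi19]. Regrowing a reversible chain around an observation is due to Besag and Clifford [BC89].

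### 1.1 From local identities to a global learner

The object to be learned is the vector

$$\mathbf p(x)=\big(\sqrt{w_i}\,p_i(x)\big)_{i\le k},\qquad P^{(2)}(x,y)=\langle\mathbf p(x),\mathbf p(y)\rangle.$$

**Identities without labels.** Flipping a spin multiplies each coordinate of $\mathbf p$ by a polynomial of bounded degree. Thus certain vectors built from neighbouring values of $\mathbf p$ lie in an unknown subspace of a space of polynomial dimension. Averaging these vectors against any bounded function gives an element of that subspace, and pairs let us estimate the average. We keep such elements in a table.

**Learning from infeasibility.** We run a reference chain and look for vector values along its trajectories whose local behaviour is expressible through the table. Any such solution obeys the true identities. If the search fails in cases where the true density should succeed, its dual certificates define a function whose average enlarges the table. This function consults only the numerical table and never calls earlier functions, so evaluation costs do not compound.

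**Conditional refinement.** A reference at distance $R$ from a component is a useful proposal only on a fraction of order $R^{-2}\log(nk/\varepsilon)$ of the spins. We take the other spins from an observation. A solution on the free spins has a point at which only components close to the target contribute. Inner products of its values near that point give a better reference.

## 2 Three components of the learner

Constants $c,C>0$ depend only on $\Delta,\beta,b$ and may change between occurrences. A *set of rate $\alpha$* contains each site independently with probability $\alpha$. The small constant $\alpha_0\le1/2$ is fixed in Section 3.

Fix a weight threshold $w$, put $L=\log(nk/w)$, and call $i$ *heavy* if $w_i\ge w$. By decreasing $w$, we assume that $L$ exceeds any prescribed constant. Routines with polynomial expected cost are stopped after $e^{O(L)}$ operations. Markov's inequality makes the resulting failure probability negligible.

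**Theorem 2.1 (Refinement).** *There is $C_{\rm ref}\ge1$ such that the following holds for every fixed $K\ge1$. Given $\hat\theta\in\Theta$ and $R^2\ge KL/\alpha_0$, a procedure using $e^{O_K(L)}$ pairs and operations returns a list in $\Theta$. With probability at least $1-e^{-10L}$, the list contains a point within $C_{\rm ref}R/\sqrt K$ of every heavy $\theta_i$ with $|\theta_i-\hat\theta|\le R$.*

**Theorem 2.2 (Classification).** *There is $C_{\rm cl}\ge1$ with the following property. Consider a list of $N_{\rm cov}$ members of $\Theta$, and let $R^2\ge\log(2N_{\rm cov})$. Draw $S$ of rate $\alpha_0$, and assign $x$ to a member maximizing the conditional likelihood of $x_S$ given $x_{S^c}$. If $\theta\in\Theta$ is within $R$ of the list, then $X\sim p_\theta$ is assigned to a member within $C_{\rm cl}R$ of $\theta$, except with probability $e^{-R^2}$ over $S$ and $X$. The expected cost over $S$ is $\operatorname{poly}(n,N_{\rm cov})$.*

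**Theorem 2.3 (Sampling from a cover).** *Assume $(\Delta-1)\tanh\beta<1$. Suppose we are given $N_{\rm cov}\le e^{2L}$ references $\hat\theta_q\in\Theta$, a partition of $\Omega$ into sets $\Omega_q$ with membership cost $e^{O(L)}$, and $R_1=O(\sqrt L)$. Suppose every heavy $i$ satisfies*

$$\sum_{q:\,|\hat\theta_q-\theta_i|>R_1}p_i(\Omega_q)\le w.\tag{2}$$

*Using $e^{O(L)}$ pairs and operations, we can construct a sampler of cost $e^{O(L)}$. With probability at least $1-e^{-10L}$, its law is within $Ck^3w^{1/4}$ of $P^{(2)}$ in total variation.*

### 2.1 A schedule that halves the radius

Choose $K$ so that $(2C_{\rm cl}+1)C_{\rm ref}/\sqrt K\le1/2$, and put $N_{\rm cov}=\lceil4/w\rceil$. The list $\{0\}$ covers $\Theta$ with radius $R=C\sqrt n$.

**Algorithm.** While $R^2\ge KL/\alpha_0$, apply Theorem 2.1 to every member of the current list and take the union of the outputs. It covers the heavy components with radius $R'=C_{\rm ref}R/\sqrt K$. Prune it by repeating the following step.

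Choose a maximal subset with pairwise distances greater than $2C_{\rm cl}R'$. If it has fewer than $N_{\rm cov}$ members, make it the new list, halve $R$, and stop pruning. Otherwise select $N_{\rm cov}$ of its members and classify $\lceil e^{3L}\rceil$ fresh views among them, each with a fresh set $S$. Delete from the union a selected member that receives a fraction at most $w/4$.

A selected member within $R'$ of a heavy component receives probability at least $3w/4$. Indeed, no other selected member is within $C_{\rm cl}R'$ of that component, and Theorem 2.2 applies. By Hoeffding's inequality, such a member is deleted with probability at most $\exp(-ce^L)$ per step. The new list therefore has covering radius at most $(2C_{\rm cl}+1)R'\le R/2$.

There are $O(\log(2n))$ stages, each starting from at most $N_{\rm cov}$ references. We conclude that, at every temperature,

$$\text{at most }\lceil4/w\rceil\text{ references cover all heavy components within }C\sqrt L,\tag{3}$$

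at cost $e^{O(L)}$ and with failure probability at most $e^{-5L}$.

### 2.2 Proofs of the main theorems

*Proof of Theorem 1.1.* Take $w=(\varepsilon/(Ck^3))^4$ and compute (3). Apply Theorem 2.2 with $R=C\sqrt L$ and $R^2\ge10L$, drawing $S$ once. This partitions $\Omega$. By Markov's inequality, (2) holds with $R_1=C_{\rm cl}R$ except with probability $ke^{-10L}/w$. Theorem 2.3 completes the proof. □

*Proof of Theorem 1.2.* Compute (3) with $w=c\varepsilon$. Draw $N_1=e^{CL}$ pairs, classify their first views, and put each second view in the resulting class. Apply Theorem 2.2 with $R^2=O(L)$ so large that $N_1e^{-R^2}\le e^{-5L}$. If the separation exceeds $2C_{\rm cl}R$, every class contains a single label, except with this probability. Conditional on the labels and the classification, the second views in a class are then independent samples from one component.

Discard classes with fewer than $\varepsilon N_1/(4N_{\rm cov})$ members. This discards a total fraction at most $\varepsilon/4$. With high probability all empirical label frequencies are within $\varepsilon/4$ of the weights, so every component survives.

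For an Ising model with $|h_v|+\sum_u|J_{uv}|$ bounded by a constant, the algorithm of [KM17] estimates $J$ entrywise within $\xi$, with failure probability $\delta$, using $\operatorname{poly}(n,1/\xi,\log(1/\delta))$ samples and operations. Apply it to each remaining class. The fields are then estimated from

$$\mathbb E\big[\mathbf 1_{X_v=1}e^{-(JX)_v}\big]=e^{2h_v}\,\mathbb E\big[\mathbf 1_{X_v=-1}e^{(JX)_v}\big],$$

whose two expectations lie between positive constants. For sufficiently large polynomial $N_1$, all parameter errors are at most $\varepsilon$. Merge classes whose estimates are within distance one, and use their total frequencies as weights. □

## 3 Conditional models on a random set of sites

A law on $\Omega$ has *bounded flips* if changing one spin changes its probability by at most a constant factor. Every $p_\theta$ with $\theta\in\Theta$ has this property. It is preserved by mixing and marginalization. It is also preserved by combining a marginal of one such law with the complementary conditional of another.

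For $\theta,\theta'\in\Theta$ and $A\subseteq[n]$, write

$$r(x)=\frac{p_\theta(x_A\mid x_{A^c})}{p_{\theta'}(x_A\mid x_{A^c})},\qquad
\operatorname{Aff}(x_{A^c})=\sum_{x_A}\sqrt{p_\theta(x_A\mid x_{A^c})\,p_{\theta'}(x_A\mid x_{A^c})}.$$

In this section $d_v=d_v(\theta-\theta')\le C$. The union of the two graphs has degree at most $2\Delta$. Flipping $v\in A$ changes $\log r$ by at most $C\sqrt{d_v}$.

### 3.1 Affinity and moments

**Lemma 3.1 (Affinity).** *Let $A$ have rate $\alpha$, and suppose the law of $X$ given $A$ has bounded flips. Then $\mathbb E\operatorname{Aff}(X_{A^c})\le\exp(-c\alpha|\theta-\theta'|^2)$.*

*Proof.* Fix $A$. Colouring the square of the union graph gives $I\subseteq A$ whose members have disjoint closed neighbourhoods and satisfy $\sum_Id_v\ge c\sum_Ad_v$. Given the other spins, those in $I$ are independent in both models. Sum over them first, and apply the arithmetic–geometric mean inequality to the two laws of the remaining spins. This gives

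$$\mathbb E\operatorname{Aff}\le\mathbb E\prod_{v\in I}\exp\big(-cD_v(X')^2\big),\qquad D_v(x)=\big((J-J')x+h-h'\big)_v.$$

Here $X'$ agrees with $X$ on $A^c$ and follows the average of the two conditionals on $A$. Its law has bounded flips.

The uniform average of $D_v^2$ is $d_v$, so some pattern on the neighbours of $v$ has $D_v^2\ge d_v$. That pattern has probability at least $c$ given all other spins. Removing the factors one at a time bounds the expectation by $\exp(-c\sum_Ad_v)$. Averaging over $A$ gives $\prod_v(1-\alpha(1-e^{-cd_v}))$, which proves the claim. □

**Lemma 3.2 (Moments).** *If $A$ has rate $\alpha\le\alpha_0$, then for either sign*

$$\mathbb E_A\max_{x_{A^c}}\mathbb E_{p_{\theta'}(\cdot\mid x_{A^c})}\,r^{\pm2}\le\exp(C\alpha|\theta-\theta'|^2).\tag{4}$$

*Proof.* Both conditionals factor over the connected components $Q$ of the union graph induced on $A$. The logarithm of the factor $r_Q$ has oscillation $o\le C\sum_Q\sqrt{d_v}\le C|Q|$, and $r_Q$ has mean one. Taylor's theorem gives

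$$\mathbb E\,r_Q^{\pm2}\le1+3o^2e^{6o}\le1+C^{|Q|}\sum_{v\in Q}d_v.$$

Expand the product and enlarge the sum to all families of disjoint connected subsets of $A$. Its expectation is at most $\exp\big(\sum_Q(C\alpha)^{|Q|}\sum_{v\in Q}d_v\big)$. At most $(2e\Delta)^s$ connected sets of size $s$ contain a given site. For small $\alpha_0$, the geometric series proves (4). □

We also require $4e\Delta\alpha_0\le1$. The same counting has two consequences for the graph of one model induced on a set of rate at most $\alpha_0$. Its conditional law can be evaluated and sampled by enumeration in expected polynomial time. Its components all have size at most $W$, except with probability $ne^{-W}$.

*Proof of Theorem 2.2.* Let $\theta'$ be a member within $R$ of $\theta$, and let $\theta''$ be another member. Under the $\theta'$-conditional, the probability that $\theta''$ has at least as large a conditional likelihood is at most their affinity. Cauchy–Schwarz and the two lemmas bound the probability of this event under $p_\theta$ by $\exp(CR^2-c|\theta'-\theta''|^2)$. Sum over the members farther than $C_{\rm cl}R$ from $\theta$, with $C_{\rm cl}$ large. The cost bound follows from enumeration. □

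### 3.2 The full set of sites

**Lemma 3.3.** *If $(\Delta-1)\tanh\beta<1$, then (4) also holds for $\alpha=1$, and the Glauber dynamics of every model in $\Theta$ has spectral gap at least $cn^{-C}$.*

*Proof.* We use the coupling form of Weitz's recursion [Wei06, CF24]. For the graph of $\theta'$, let $\Gamma_{vu}$ be the sum of $(\tanh\beta)^{\text{length}}$ over self-avoiding paths from $v$ to $u$. This matrix is symmetric and has row sums at most $C$.

For arbitrary fields, the laws conditioned on $x_v=1$ and on $x_v=-1$ can be coupled to disagree at each $u$ with probability at most $\Gamma_{vu}$. To see this, delete $v$ and change the resulting fields at its neighbours one at a time. Each change alters that neighbour's marginal by at most $\tanh\beta$ and leaves the conditional law of the other spins unchanged. Couple the neighbour optimally, and use induction in the smaller graph when it disagrees. Composing these couplings proves the claim. Pinned spins are absorbed into the fields.

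Under $p_{\theta'}$, the Doob martingale of $F=\log r$ therefore has increments bounded by $C\sum_u\Gamma_{vu}\sqrt{d_u}$. Their squares sum to at most $C|\theta-\theta'|^2$. Hoeffding's lemma gives $\mathbb Ee^{s(F-\mathbb EF)}\le\exp(Cs^2|\theta-\theta'|^2)$ for real $s$. Since $\mathbb Ee^F=1$, we have $-C|\theta-\theta'|^2\le\mathbb EF\le0$, and (4) follows.

Finally, we apply [ALO20, Theorem 1.3]. Suppose that, whenever $m$ spins are unpinned, the matrix of influences $\mathbb P(x_u=1\mid x_v=1)-\mathbb P(x_u=1\mid x_v=-1)$, with zero diagonal, has largest eigenvalue at most $\eta_m$. The theorem gives a gap of at least $n^{-1}\prod_{m=2}^n(1-\eta_m/(m-1))$. The coupling and bounded flips allow $\eta_m=\min\{C,(1-c)(m-1)\}$. □

## 4 Local identities from two views

### 4.1 Component expectations up to rotation

A *feature* is a randomized program $f:\Omega\to[-1,1]$ that uses fresh randomness on each call. Define

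$$a(f)=\sum_x\mathbf p(x)\,\mathbb Ef(x)\in\mathbb R^k.$$

Then $|a(f)|\le1$. By (1), $\langle a(f),a(f')\rangle=\mathbb E[f(X)f'(Y)]$.

**Lemma 4.1.** *Given $F$ features and $0<\delta<1$, polynomially many pairs, feature calls and operations in $F,k,1/\delta$ and the logarithm of the inverse failure probability yield vectors $\hat a(f)\in\mathbb R^k$ such that, for some orthogonal $O$,*

$$\sum_f|\hat a(f)-Oa(f)|^2\le\delta^2/4.$$

*Proof.* Let $A$ have columns $a(f)$. Estimate $G=A^TA$ entrywise, and compute an approximately best positive semidefinite approximation $\hat G=\hat A^T\hat A$ of rank at most $k$. Hoeffding's inequality gives nuclear-norm error at most $\delta^2/4$ at the stated cost. The orthogonal Procrustes formula and the Powers–Størmer inequality [PS70] give

$$\min_O\|\hat A-OA\|_F^2\le\|\hat G^{1/2}-G^{1/2}\|_F^2\le\|\hat G-G\|_*.\qquad\square$$

There will be $e^{O(L)}$ calls to this lemma. We allocate them total failure probability $e^{-20L}$ and argue on their success. In the analysis we rotate each computed frame back by its own $O$, so that coordinates refer to labels. The algorithm never needs $O$.

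### 4.2 The table

Write $x^v$ for $x$ with spin $v$ flipped, and put $x^0=x$. Let $\psi(x)$ list the multilinear monomials of degree at most $\Delta+1$. For an $\mathbb R^k$-valued function $U$, define

$$\ell(U;x,v)=e_v\otimes\big(U(x^v),\ \psi(x)\otimes U(x)\big)\in\mathbb R^D,\qquad D\le e^{CL}.$$

The ratio $p_j(x^v)/p_j(x)$ is bounded and depends on at most $\Delta+1$ spins. Expanding it in monomials gives a linear functional $\Phi_j$ on $\mathbb R^D$, of norm at most $C\sqrt n$, such that

$$\Phi_j\,\ell(U;x,v)=U_j(x^v)-\frac{p_j(x^v)}{p_j(x)}U_j(x).\tag{5}$$

A feature and a site define a *row*

$$\rho(f,v)=\sum_x\ell(\mathbf p;x,v)\,\mathbb Ef(x).$$

Every $\Phi_j$ annihilates every row. The nonzero blocks of the row are the vectors $a(\cdot)$ of the features $f(x^v)$ and $f(x)\psi_A(x)$. Hence Lemma 4.1 estimates it.

Maintain an initially empty library of rows. Its *table* is

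$$H=\delta^2I+\sum_\rho\rho\rho^T.$$

Let $\hat H$ be formed from the estimated rows, and write $\|z\|_M=(z^TMz)^{1/2}$. Lemma 4.1 implies $|\|z\|_{\hat H}-\|z\|_H|\le\delta|z|/2$, so $H/4\preceq\hat H\preceq4H$. Since $\|\Phi_j\|_H=\delta|\Phi_j|$, every $z$ satisfies

$$|\Phi_jz|\le C\sqrt n\,\delta\,\|z\|_{\hat H^{-1}}.\tag{6}$$

We add a row only when $\|\rho\|_{H^{-1}}\ge1$, which at least doubles $\det H$. Rows have squared norm at most $D$, so a library of size $F$ satisfies $2^F\le(1+FD/\delta^2)^D$. Therefore

$$F=O(D\log(D/\delta)).\tag{7}$$

### 4.3 A finite alternative

**Lemma 4.2.** *Given a vector $\Lambda$, matrices $A_m$ and $\zeta>0$, we can find one of the following:*

- *a witness $B$ with $\langle\Lambda,B\rangle>\sum_m|A_mB|$;*
- *a certificate consisting of vectors $\xi_m$ with $|\xi_m|\le1$ and $|\Lambda-\sum_mA_m^T\xi_m|\le\zeta$.*

*The cost is polynomial in the input dimensions, $1/\zeta$, and $V=|\Lambda|+\sum_m\|A_m\|$.*

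*Proof.* Run the perceptron iteration from $B=0$. If $B$ is not a witness, let $\xi_m=A_mB/|A_mB|$, with $0/0=0$, and add $\Lambda-\sum_mA_m^T\xi_m$ to $B$. This increment has norm at most $V$ and nonpositive inner product with $B$. After $s$ steps, $|B|\le V\sqrt s$. For $s\ge V^2/\zeta^2$, the averages of the $\xi_m$ form a certificate. □

## 5 Solving the identities along a reference chain

### 5.1 Random systems

Fix a reference $g=p_{\hat\theta}$ with $\hat\theta\in\Theta$, and a rate $\alpha\le\alpha_0$. In the uniqueness regime we also allow $\alpha=1$. Let $W$ be a sufficiently large constant multiple of $L$. We choose integers $N$ and then $T$, each of the form $\lceil e^{CW}\rceil$ with $C$ sufficiently large.

Put $\bar\alpha=\min(\alpha,\alpha_0)$. For $1\le m\le m_*$, let $\alpha_m=2^{-m}\bar\alpha$, where $m_*=\lceil\log_2(Cn)\rceil$ satisfies $2^{m_*}\ge\operatorname{diam}(\Theta)^2$. Draw nested sets $S\supseteq S_1\supseteq\cdots$ of rates $\alpha,\alpha_1,\dots$. A *step on $A$* chooses a uniform site and, if it lies in $A$, resamples it from its conditional law under $g$.

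A *system* consists of these sets and the following tree of configurations.

1. The root has law $Q_S(x)=P(x_{S^c})\,g(x_S\mid x_{S^c})$.
2. From the root, run $N$ independent paths of $T$ steps on $S$. Their endpoints $y_1,\dots,y_N$ are the *base points*.
3. From each $y_s$, and for each $m$, run $N$ independent paths of $T$ steps on $S_m$. Call their endpoints $y_{s,m,s'}$.

Given the sets, every step is reversible for $Q_S$. Each node $x_t$ therefore has law $Q_S$, and all nodes share the boundary $x_{S^c}$. We can sample the tree conditioned on $x_t=x$ by running its steps outward from $t$. We call this, with freshly drawn sets, *planting* $x$ at $t$.

For $\alpha\le\alpha_0$, we sample the root from one observed view and enumeration. For $\alpha=1$, Lemma 3.3 gives total variation error $\xi$ in time $\operatorname{poly}(n)\log(1/\xi)$.

The unknowns are vectors $B(y)\in\mathbb R^k$ at all points within Hamming distance two of the tree. For $e=(t,u,v)$ with $0\le u\le n$ and $1\le v\le n$, put

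$$\ell_e(B)=\ell(gB;x_t^u,v)/g(x_t).$$

Its coefficients involve only bounded, computable ratios of $g$. Define

$$\mathsf M(B)=\frac1N\sum_s\bigg(|B(y_s)|+\sum_m\Big|\frac1N\sum_{s'}B(y_{s,m,s'})\Big|\bigg),\qquad
\mathsf E(B)=\eta\sum_e\|\ell_e(B)\|_{\hat H^{-1}}.$$

We choose $\eta=e^{-CW}$ in Proposition 5.1. We then choose $\delta=e^{-CW}$, with a larger constant, in Proposition 5.2.

For the analysis, define the conditional likelihood ratios and the *true solution* by

$$r_j(y)=\frac{p_j(y)/p_j(x_{S^c})}{g(y)/g(x_{S^c})},\qquad
B^*_j(y)=\sqrt{w_j}\,\frac{p_j(x_{S^c})}{P(x_{S^c})}\,r_j(y).$$

Thus $B^*(x_t)=\mathbf p(x_t)/Q_S(x_t)$ and

$$\ell_e(B^*)=\ell(\mathbf p;x_t^u,v)/Q_S(x_t).\tag{8}$$

Since $\sum_x|\mathbf p(x)|\le\sqrt k$, we have

$$\mathbb E\,\mathsf M(B^*)\le\mu:=(m_*+1)\sqrt k,\qquad\mathbb E|B^*|\le e^{CW}.$$

Here $|B^*|$ is the Euclidean norm of the whole array.

### 5.2 Either a new row or an average feasibility bound

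A *test* applies Lemma 4.2 to a linear objective $\Lambda$ and a cost $\mathsf N+\mathsf E$, where $\mathsf N$ is a sum of norms of linear forms. The objective and cost are computed from the system and have size and coefficients $e^{O(W)}$. A test may involve up to $e^W$ independent systems with $\alpha=1$, with $\mathsf E$ summed over them. It may also have one extra scalar unknown, whose true value is one.

**Proposition 5.1 (Saturation).** *Fix an estimated table and at most $2k$ tests on the same random system or systems. Let $\mathcal C$ be the event that all tests return certificates. At cost $e^{O(W)}$, we either find a row with $\|\rho\|_{H^{-1}}\ge1$ or conclude that every test satisfies*

$$\mathbb E[\mathbf 1_{\mathcal C}\,\Lambda(B^*)]\le\mathbb E\,\mathsf N(B^*)+1.\tag{9}$$

*Proof.* Let $\xi_e$ be the part of a certificate belonging to the $e$th term of $\mathsf E$. On $\mathcal C$,

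$$\Lambda(B^*)\le\mathsf N(B^*)+\eta\sum_e\big\langle\xi_e,\hat H^{-1/2}\ell_e(B^*)\big\rangle+\zeta|B^*|.\tag{10}$$

For each test, each $e=(t,u,v)$ and each coordinate $d\le D$, define a feature $f$. On input $x$, it plants $x^u$ at $t$, runs the tests, and returns $\mathbf 1_{\mathcal C}(\xi_e)_d$. The denominator in (8) cancels the law of $x_t$. Hence

$$\mathbb E\big[\mathbf 1_{\mathcal C}(\xi_e)_d\,\ell_e(B^*)\big]=\rho(f,v).\tag{11}$$

If there are several systems, the feature draws the others within total variation $\delta/D$. This changes the row by at most $2\delta$, which is at most two in the $H^{-1}$ norm.

Estimate all these rows together with the library by a fresh call to Lemma 4.1. The norms $\|\rho\|_{H^{-1}}$ do not depend on the frame. If an estimated norm exceeds three, the true norm exceeds one, and we return that row. Otherwise every vector in (11) has $\hat H^{-1}$ norm at most $C$. Consequently,

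$$\mathbb E\big[\mathbf 1_{\mathcal C}\langle\xi_e,\hat H^{-1/2}\ell_e(B^*)\rangle\big]\le CD.$$

There are $e^{O(W)}$ indices $e$. Taking $\eta$ and $\zeta$ of the form $e^{-CW}$ in (10) proves (9). These choices do not depend on $\delta$.

A feature stores the numerical table and tests from the round that created it. It calls no earlier feature of the library. Its cost is therefore $e^{O(W)}$ in every round. □

### 5.3 Every inexpensive solution follows the components

Call $j$ *near* if $\bar\alpha|\theta_j-\hat\theta|^2\le W$, and *far* otherwise. Write $\operatorname{av}f=N^{-1}\sum_sf(y_s)$.

**Proposition 5.2 (Rigidity).** *There is $c_0>0$ such that, with probability at least $1-e^{-c_0W}$, the system has the following properties. Every near $j$ satisfies $1/2\le\operatorname{av}r_j\le2$. For every $B$ with $\mathsf M(B)+\mathsf E(B)\le1$, there are numbers $|\gamma_j|\le3$, equal to zero for far $j$, such that:*

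1. *$|B_j(y)-\gamma_jr_j(y)|\le e^{-W}$ for every near $j$ and every $y$ within distance two of a base point;*
2. *apart from at most $e^{-c_0W}N$ exceptional indices $s$, we have $|B(y)-(\gamma_jr_j(y))_j|\le e^{-c_0W}$ whenever $y$ is within distance two of $y_s$.*

We call such a system *regular*.

*Proof.* By (5) and (6), each flip $y\to y'$ represented in $\mathsf E$ satisfies

$$\Big|B_j(y')-\frac{r_j(y')}{r_j(y)}B_j(y)\Big|\le\delta':=C\sqrt n\,\delta/\eta.\tag{12}$$

Along a path $z_0,\dots,z_h$ of such flips, telescoping gives

$$\Big|B_j(z_h)-\frac{r_j(z_h)}{r_j(z_0)}B_j(z_0)\Big|\le\delta'\sum_{t=1}^h\frac{r_j(z_h)}{r_j(z_t)}.\tag{13}$$

*Averages of endpoints.* Except with probability $ne^{-W}$, all components of the reference graph induced on the sets of rate at most $\alpha_0$ have size at most $W$. Comparison with the uniform measure on each component, followed by tensorization, gives spectral gap at least $e^{-CW}$ for the corresponding chains. For $\alpha=1$, use Lemma 3.3 on $S$. Two endpoints grown from the same stationary point are $2T$ steps apart. For our choice of $T$, the average of a function $f$ over $N$ such endpoints thus has conditional variance at most

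$$2\operatorname{Var}(f)/N.\tag{14}$$

*Near labels.* Their ratios satisfy $\mathbb Er_j^{\pm2}\le e^{CW}$ by (4). Chebyshev's inequality and (14) give the bounds on $\operatorname{av}r_j$. Markov's inequality gives $r_j^{\pm1}\le e^{CW}$ at all nodes, with a larger constant. These statements fail with total probability at most $e^{-W}$ beyond the preceding exception.

Let $\gamma_j=B_j/r_j$ at the root. For sufficiently small $\delta$, (13) proves the first assertion. Since $\operatorname{av}|B_j|\le1$, it also gives $|\gamma_j|\le3$.

*Far labels.* For far $j$, choose $m$ with $W/2<\alpha_m|\theta_j-\hat\theta|^2\le W$. Fix $s$, and let $r'$ be the conditional likelihood ratio on $S_m$, with boundary taken from $y_s$. It is proportional to $r_j$ on the paths grown from $y_s$ on $S_m$.

The law $Q_S$ has bounded flips. Lemma 3.1 therefore gives $\mathbb E\sqrt{r'(y_s)}\le e^{-4c_1W}$ for some $0<c_1\le1/4$. Markov's inequality, (4) and (14) show that, except with probability $Ce^{-2c_1W}$,

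$$r'(y_s)\le e^{-4c_1W},\qquad\frac1N\sum_{s'}r'(y_{s,m,s'})\ge\frac12,$$

and $r'^{\pm1}\le e^{CW}$ along these paths. Averaging the signed errors in (13) then yields

$$|B_j(y_s)|\le2e^{-4c_1W}\Big(1+\Big|\frac1N\sum_{s'}B(y_{s,m,s'})\Big|\Big).$$

Except with probability $Cke^{-c_1W}$, this holds for all far $j$ at all but a fraction $e^{-c_1W}$ of the base points. Since $\mathsf M(B)\le1$, at most another fraction $e^{-c_1W}$ have any endpoint average larger than $e^{c_1W}$. At the remaining points, $|B_j(y_s)|\le4e^{-3c_1W}$. Equation (12) extends this bound to distance two, up to a constant. Take $c_0=c_1/2$ and use $W\ge CL$. □

## 6 Refining a cover at any temperature

We prove Theorem 2.1. Set $\alpha=KL/R^2$ and $W=K'L$, where $K'$ is sufficiently large in terms of $K$. Constants denoted by $C$ in this section do not depend on $K$ or $K'$.

### 6.1 Collecting enough solutions

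Put $\lambda=w/(32k(\mu+1)^2)$ and $\bar B=\operatorname{av}B$. Start with an empty library.

1. Estimate the table. Set $G=\lambda I_k$ and clear the record of witnesses.
2. Draw a fresh system. Run the $2k$ tests with cost $\mathsf M+\mathsf E$ whose objectives are the coordinates of $\pm G^{-1/2}\bar B$. If a test returns a witness, scale it to cost one, record it, and replace $G$ by $G+\bar B\bar B^T$. Repeat until $\lceil e^{3L}\rceil$ consecutive systems produce no witness.
3. Apply Proposition 5.1 to the current tests. If it returns a row, add the row and go to step 1. Otherwise stop.

Each recorded witness has $|\bar B|\le1$ and $\|\bar B\|_{G^{-1}}>1$. The determinant argument bounds their number in one round by $Ck\log(k/\lambda)$. Together with (7), this bounds the total number of systems drawn in step 2 by $e^{C_1L}$. The constant $C_1$ does not depend on $K$, because $\log(1/\delta)=O_K(L)\le e^L$.

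Except with probability $e^{-20L}$, the final tests satisfy $\mathbb P(\mathcal C^c)\le w/4$. Otherwise the last run of systems without witnesses would have probability at most $\exp(-e^L)$, and we may take a union bound over all values of $G$ encountered.

Let $a^*=\mathbb E[\mathbf 1_{\mathcal C}\bar B^*]$. Equation (9) gives

$$\|a^*\|_{G^{-1}}\le\sqrt k\,(\mu+1).$$

Fix a heavy $i$ with $|\theta_i-\hat\theta|\le R$. It is near. The event $\mathcal C\cap\{\operatorname{av}r_i\ge1/2\}$ fails with probability at most $w/2$. The boundary ratio $p_i/P$ has mean one and is at most $1/w$. Hence $a_i^*\ge\sqrt w/4$, and Cauchy–Schwarz gives

$$G_{ii}\ge\frac{(a_i^*)^2}{\|a^*\|_{G^{-1}}^2}\ge2\lambda.$$

Some recorded witness therefore has $|\bar B_i|\ge e^{-CL}$. All systems drawn in step 2 are regular except with probability $e^{-20L}$. For this witness, Proposition 5.2 gives

$$|\gamma_i|\ge e^{-C_2L}.\tag{15}$$

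### 6.2 A point where only close labels contribute

Put $C_3=C_2+20$. Call $j$ *close to $i$* if $\alpha|\theta_j-\theta_i|^2\le C_4L$. Choose $C_4$ large in terms of $C_1$ and $C_3$. Lemmas 3.1 and 3.2 and Markov's inequality show that, except with probability $e^{-15L}$, all systems drawn in step 2 satisfy

$$\operatorname{av}\sqrt{r_ir_j}\le e^{-C_3L}\quad(j\text{ not close to }i),\qquad\operatorname{av}r_i^2\le e^{CKL},$$

simultaneously for all eligible $i$. Close labels are near when $K'$ is large.

For the witness in (15), choose a base point with probability proportional to $r_i$. Points with $r_i<1/10$ have probability at most $1/5$. By Cauchy–Schwarz, exceptional points have probability at most $2e^{CKL-c_0W/2}\le1/5$. Points with $r_j>e^{-C_3L}r_i$ for some $j$ not close to $i$ have probability at most $2ke^{-C_3L/2}\le1/5$.

Some base point $y$ avoids all three events. Let $B^\circ_j=\gamma_jr_j$ for close $j$, and let $B^\circ_j=0$ otherwise. A ratio $r_j$ changes by only a constant factor within distance two of $y$. Proposition 5.2 and (15) thus give

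$$|B(y')-B^\circ(y')|\le e^{-10L}|B^\circ(y)|\tag{16}$$

throughout that neighbourhood.

### 6.3 Reading off a new reference

At every base point $y$ of every recorded witness, put $U=gB$ and define $\tilde m$ and $\tilde J$ by

$$e^{-2y_v\tilde m_v}=\frac{\langle U(y),U(y^v)\rangle}{|U(y)|^2},\qquad
e^{4y_uy_v\tilde J_{uv}}=\frac{\langle U(y),U(y^{uv})\rangle}{\langle U(y^u),U(y^v)\rangle}\quad(u\ne v).\tag{17}$$

Skip points where these expressions are undefined. The formulas depend on neither the frame nor the normalization of $g$.

Consider the point in (16). Write $m_j=J_jy+h_j$ and $\varphi_{jv}=e^{-2y_vm_{jv}}$. Then

$$\frac{p_j(y^v)}{p_j(y)}=\varphi_{jv},\qquad\frac{p_j(y^{uv})}{p_j(y)}=\varphi_{ju}\varphi_{jv}\,e^{4y_uy_v(J_j)_{uv}}.$$

Let $\omega_j=B_j^\circ(y)^2/|B^\circ(y)|^2$. These are nonnegative weights on the close labels, whatever the signs of the $\gamma_j$. With $B^\circ$ in place of $B$, the first ratio in (17) is $\sum_j\omega_j\varphi_{jv}$. The second is an average of $e^{4y_uy_v(J_j)_{uv}}$ with weights proportional to $\omega_j\varphi_{ju}\varphi_{jv}$, hence at most $C\omega_j$.

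All these quantities lie between positive constants. By (16),

$$|\tilde J_{uv}-(J_i)_{uv}|\le C\sum_j\omega_j|(J_j-J_i)_{uv}|+Ce^{-10L},$$

and the same bound holds for $\tilde m_v$ with $m_j$ in place of $J_j$. Sparsity gives $|m_j-m_i|\le C|\theta_j-\theta_i|$. Minkowski's inequality now yields

$$\|\tilde J-J_i\|_F+|\tilde m-m_i|\le C\sqrt{L/\alpha}=CR/\sqrt K.$$

It remains to return to $\Theta$. Keep an entry of $\tilde J$ if it is among the $\Delta$ largest in magnitude in both of its rows, and clip it to $[-\beta,\beta]$. Call the result $J'$. If an edge of $J_i$ is dropped, one of its rows contains a non-edge whose estimate is at least as large. The true coupling is then at most the sum of the two estimation errors. Each non-edge is charged at most $2\Delta$ times, so $\|J'-J_i\|_F\le C\|\tilde J-J_i\|_F$.

Let $h'$ be $\tilde m-J'y$, clipped coordinatewise to $[-b,b]$. Since $J'-J_i$ has bounded degree, $(J',h')\in\Theta$ is within $CR/\sqrt K$ of $\theta_i$. Output all these candidates. Their number and the total cost are $e^{O(W)}$, which proves Theorem 2.1. □

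## 7 A sampler in the uniqueness regime

We prove Theorem 2.3. Put $\tau=w^{1/4}$. We may assume that $k^3\tau$ is smaller than a fixed constant. Take $\alpha=1$ and let $W$ be a sufficiently large multiple of $L$. In particular, every term of size $e^{O(L)-cW}$ below is at most $w$.

### 7.1 Fixing the normalization

Draw an independent system for each reference $\hat\theta_q$, and use one table for all of them. There is no boundary, so $B^*_{q,j}=\sqrt{w_j}\,r_j$. Define

$$\bar B_q=\operatorname{av}(\mathbf 1_{\Omega_q}B_q),\qquad a_q=a(\mathbf 1_{\Omega_q})=\mathbb E\bar B_q^*.$$

Estimate the $a_q$ together with the table, in the same frame.

Call $j$ *remote from $q$* if $|\theta_j-\hat\theta_q|>R_1$. Every far label is remote. Condition (2) for heavy labels and the bound $w_j<w$ for the others give

$$\sum_q\ \sum_{j\text{ remote from }q}\sqrt{w_j}\,p_j(\Omega_q)\le2k\sqrt w.\tag{18}$$

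Other labels have $\mathbb Er_j^2\le e^{O(L)}$ by Lemma 3.3. Use (14) for those labels and twice the mean for remote labels. This gives

$$\sum_q\mathbb E|\bar B_q^*-a_q|\le5k\sqrt w.\tag{19}$$

Let $\kappa=N_{\rm cov}\mu/w$. Introduce a scalar unknown $z$, and use one test with objective $\kappa z$ and cost

$$\sum_q\Big(\mathsf M(B_q)+\mathsf E(B_q)+\frac\kappa\tau|\bar B_q-z\hat a_q|\Big).$$

Repeat Proposition 5.1, re-estimating the table after each new row, until (9) holds. This terminates by (7). Since the true value of $z$ is one,

$$\mathbb P(\text{no witness})\le\frac{N_{\rm cov}\mu+1}{\kappa}+\frac{5k\sqrt w+N_{\rm cov}\delta}{\tau}\le Ck\tau.$$

A witness has $z>0$. After scaling to $z=1$, it satisfies

$$\mathsf M(B_q)+\mathsf E(B_q)\le\kappa\quad\text{for all }q,\qquad\sum_q|\bar B_q-\hat a_q|\le\tau.\tag{20}$$

### 7.2 A vector-valued empirical measure

Given this witness, discard base points where $|B_q|>e^{c_0W/2}$. Let $\sigma$ put vector mass $B_q(y_s)/N$ at each remaining base point of system $q$ that lies in $\Omega_q$. Define $\sigma^*$ from the true solutions in the same way, without discarding points. Then $\mathbb E\sigma^*=\mathbf p$. Writing $\|\sigma\|=\sum_x|\sigma(x)|$, we also have $\mathbb E\|\sigma^*\|\le\sqrt k$.

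Let $\mathcal G$ be the event that there is a witness and all systems are regular. It fails with probability at most $Ck\tau$. We claim that

$$\mathbb E[\mathbf 1_{\mathcal G}\|\sigma-\sigma^*\|]\le Ck^2\tau.\tag{21}$$

Apply Proposition 5.2 to $B_q/\kappa$. Call a base point *ordinary* if it is neither exceptional nor discarded.

For a near label, $B_{q,j}-B^*_{q,j}$ is a constant multiple of $r_j\ge0$ at all base points, up to $\kappa e^{-W}$. Its absolute average on $\Omega_q$ is therefore the absolute value of its average, up to $2\kappa e^{-W}$. The contribution of all near labels at ordinary points is at most

$$\sqrt k\sum_q|\bar B_q-\bar B_q^*|+w.$$

Equations (19) and (20) bound its expectation on $\mathcal G$ by $Ck^2\tau$.

For far labels, the computed values at ordinary points contribute at most $w$. Their true mass is bounded by (18).

In each system, the nonordinary points form a fraction at most $2\kappa e^{-c_0W/2}$. Their computed contribution is at most $e^{-c_0W}e^{c_0W/2}$, since only exceptional points among them are retained. Their true contribution from nonremote labels has expectation $e^{O(L)-c_0W/4}$ by Cauchy–Schwarz. Equation (18) again handles remote labels. This proves (21).

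### 7.3 Drawing a pair

The sampling program generates two independent measures $\sigma,\sigma'$ with the stored table. It outputs $(x,y)$ with probability proportional to

$$\nu(x,y)=\max\{0,\langle\sigma(x),\sigma'(y)\rangle\}.$$

If a test has no witness or $\nu=0$, it returns a fixed pair. It needs no further observations and costs $e^{O(W)}$ operations.

The corresponding true measure $\nu^*(x,y)=\langle\sigma^*(x),\sigma^{*\prime}(y)\rangle$ is nonnegative and has expectation $P^{(2)}$. Since $\sum_qa_q=(\sqrt{w_j})_j$ is a unit vector, (19) and independence give

$$\mathbb E\big|\|\nu^*\|_1-1\big|\le Ck\sqrt w.$$

By (21) and independence, $\|\nu-\nu^*\|_1$ has expectation at most $Ck^3\tau$ on the event that both copies satisfy $\mathcal G$.

On that event, the conditional output law is within $2\|\nu-\nu^*\|_1+|\|\nu^*\|_1-1|$ of $\nu^*$ in $\ell^1$. On its complement, the distance is at most $2+|\|\nu^*\|_1-1|$. Taking expectations bounds the output error by $Ck^3\tau$. Drawing the roots with total error at most $w$ does not change this bound. This proves Theorem 2.3. □

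## 8 The second view and the limits of the guarantees

A statistical query of tolerance $\tau$ returns the expectation of a chosen function $\Omega\to[-1,1]$ within $\tau$. The following version of the standard parity argument [BFJ+94, FOS08] applies to mixtures that satisfy the hypotheses of both main theorems.

**Proposition 8.1.** *For every $A\ge1$ there is $c=c(A,b)>0$ with the following property. For every sufficiently large power of two $n$, there is a uniform mixture of $k=n$ edgeless models in $\Theta$ with separation at least $A\sqrt{\log n}$ and total variation distance at least $1/2$ from the uniform law. Distinguishing a random coordinate permutation of this mixture from the uniform law by statistical queries to one view requires $n^{c\log n}$ queries or tolerance at most $n^{-c\log n}$.*

*Proof.* Let $t=\log_2n$, and let $m$ be a large constant multiple of $t$. A random binary linear code of length $m$ and dimension $t$ has distance at least $m/4$ and dual distance at least $c't$ with positive probability. Indeed, the failure probabilities are at most $2^te^{-m/8}$ and $2^{-t}\sum_{j\le c't}\binom mj$.

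For each codeword $z$, put fields $b(-1)^{z_v}$ on the first $m$ sites and zero fields elsewhere. The separation is at least $b\sqrt m$. The affinity of the mixture with the uniform law is at most $\sqrt k\,e^{-\Omega_b(m)}$, which gives the total variation bound.

The mixture's nonconstant Fourier coefficients are supported on dual codewords. For any query, Parseval's identity bounds the expected absolute difference from its uniform expectation, over the permutation, by

$$2^m\binom n{\lceil c't\rceil}^{-1/2}=n^{-\Omega(\log n)}.$$

Markov's inequality and a union bound show that an oracle can give the uniform answers to all the queries, with probability tending to one. □

The exponents in Theorems 1.1 and 1.2 depend on $\Delta,\beta,b$ and have not been optimized. The sampler is improper. For $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, no polynomial algorithm samples every given model in $\Theta$ unless $\mathrm{NP}=\mathrm{RP}$ [SS14]. This obstructs our use of a reference sampler beyond the uniqueness threshold, but it is not itself a lower bound for learning from observations. In that regime the cover (3) and Theorem 1.2 remain valid. We leave open the learning of unseparated mixtures there.
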